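\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\Lmap}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title[Pareto principle and Lorenz map]{The Pareto principle and line integrals of the bivariate Lorenz map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which rank dependent social evaluations of two attributes satisfy the Pareto principle, when rank weights are bounded and ranks are defined by optimal transport from the uniform distribution on a planar convex body. It is necessary and sufficient that the weights have constant divergence and satisfy a three-point inequality on the boundary. On the unit square, it follows that an integral of the generalized Lorenz map of Fan, Henry, Pass and Rivero against finite nonnegative measures is Paretian if and only if it is a mixture of line integrals of the Lorenz map along increasing paths, plus a linear function of the means whose coefficients meet explicit thresholds. Their bivariate Gini index is not built from such line integrals, and no differentiable function of the means and of that index, with negative derivative in the index, is Paretian. The line integrals yield an infinite dimensional family of indices that respect the Lorenz order and do admit a Paretian welfare function. We also find the exact Lipschitz constant, in the $1$-Wasserstein distance, of each evaluation considered.

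\vskip10pt
\noindent\textit{Keywords}: Pareto principle, Lorenz map, Gini index, rank dependence, vector quantiles, stochastic dominance, three-point condition

\vskip5pt
\noindent\textit{JEL codes}: D63, D81
\end{abstract}

\maketitle

\section*{Introduction}

The Lorenz curve and the Gini index have normative content because they can be tied to social welfare. A planner who weights incomes by any nonnegative function of rank, as in \citet{weymark} and \citet{yaari}, never objects to a change that leaves everybody at least as rich as before. The generalized Lorenz curve of \citet{shorrocks} and the welfare function $\mu(1-G)$ of \citet{sen} are the best known instances. All of them obey the Pareto principle for one reason: when each income rises, so does each quantile.

Optimal transport carries the rank dependent approach over to several attributes. \citet{EGH} and \citet{GH} replace the quantile function with the gradient of a convex function, now called a vector quantile after \citet{CGHH}. \citet{FHPR}, hereafter FHPR, integrate the vector quantile to obtain a Lorenz map. They justify the resulting order and Gini index with a class of rank dependent planners, and use them to study income and wealth in the United States. However, raising everybody's endowment also changes vector ranks, and the vector quantile can fall at some ranks. The monotonicity axiom of \citet{GH} compares vector quantiles rank by rank, so it does not say whether such a planner respects the Pareto principle. Affine weights with a scalar slope, which give the maximal correlation functionals of \citet{ruschendorf} and \citet{EGH}, are easily seen to do so when they are nonnegative. We know of no published characterization of the weights that do.

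We give one for two attributes, which is the case of the graphical tools and of the application in FHPR. It covers all bounded weights, with ranks uniform on any convex body. The first condition is that the weights, seen as a vector field on the set of ranks, have constant divergence. This is an equality constraint, so a violation cannot be repaired by giving more importance to mean endowments. The second condition is an inequality on triples of boundary points. It leaves room for an infinite dimensional family of Paretian evaluations.

For the planners of FHPR, the answer can be read from the Lorenz map. The scalar Gini index comes from the integral of the Lorenz curve between $0$ and $1$. In the plane, this may be extended as an integral over the square, which is what FHPR do, or as a line integral from $(0,0)$ to $(1,1)$. The Pareto principle selects the second extension. We show that the Paretian planners in their class are mixtures of line integrals along increasing paths, with a large enough weight on the means, and we compute the exact threshold for that weight. As a result, their Gini and S-Gini indices have no smooth counterpart of Sen's welfare function, whereas the indices built from line integrals have one in closed form.

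The same analysis determines the sensitivity of an evaluation to measurement error. For a uniform distribution on a convex body, transport potentials are Lipschitz in $L^2$ with respect to the $2$-Wasserstein distance between targets; see \citet{openai} and theorem~1.4 of \citet{LM}. Scalar Lorenz ordinates have the stronger property of being Lipschitz in the $1$-Wasserstein distance. We identify the bivariate evaluations that keep this property, and give the best constant.

The necessity of constant divergence comes from an explicit family of potentials that degenerate along a segment. Sufficiency draws on classical ideas. The edges of a power diagram carry an equilibrium stress, an observation that goes back to \citet{maxwell}. We show that marginal social values are given by a harmonic function for this stress, and we sign them with the planarity argument behind the spring embedding theorem of \citet{tutte}; see also \citet{floater}. Our boundary inequality is a one-sided version, with an additional term for the divergence, of the three-point condition from the theory of saddle surfaces, for which see \citet{hartman}.

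\subsubsection*{Plan of the paper}
Section~\ref{sec:pareto} characterizes Paretian evaluations and treats measurement error. Section~\ref{sec:lorenz} draws the consequences for the Lorenz map and for Gini indices. Proofs are in the appendix, after the concluding remarks.

\section{Paretian rank dependent evaluations}\label{sec:pareto}

\subsection{Definitions}

The set of ranks $\Omega\subset\R^2$ is compact and convex, with area normalized to~$1$, and $U$ is uniformly distributed on $\Omega$. An allocation is an integrable random vector $X$ in $\R^2_+$. Inequalities between vectors are component-wise, $\one=(1,1)$, and $|\cdot|$ denotes Euclidean norm, length or area, according to the argument. By \citet{brenier} and \citet{mccann}, there is a convex function $\psi_X$, called the potential of $X$, such that $\nabla\psi_X(U)$ has the distribution of $X$. The vector quantile $Q_X:=\nabla\psi_X$ is unique almost everywhere.

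\begin{definition}
The rank dependent evaluation with weights $\phi\in L^\infty(\Omega;\R^2)$ is
\[
S_\phi(X):=\int_\Omega\phi(u)\cdot Q_X(u)\,du.
\]
A functional $S$ is \emph{Paretian} if $X\le X'$ almost surely implies $S(X)\le S(X')$.
\end{definition}

Since $S_\phi$ depends only on distributions, it is Paretian exactly when it respects multivariate first order stochastic dominance \citep{strassen}. Adding a constant vector $a$ to $\phi$ adds $a\cdot\E X$ to the evaluation. Nonnegative weights are not enough for the Pareto principle.

\begin{example}\label{ex:fail}
Let $\Omega=[0,1]^2$. Under $X$, half the population holds $(0,0)$ and half holds $(1,0)$. Under $X'$, the second half holds $(1,1)$ instead. That half has ranks $\{u_1>1/2\}$ under $X$ and $\{u_1+u_2>1\}$ under $X'$. If $\phi$ equals $\one$ on $[0,3/4]\times[0,1/4]$ and zero elsewhere, then $S_\phi(X)=1/16$ and $S_\phi(X')=0$.
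\end{example}

\subsection{Characterization}

Write $\nabla^\perp\chi:=(\partial_2\chi,-\partial_1\chi)$. Divergences are taken in the sense of distributions in the interior of $\Omega$. A bounded field $\phi$ has constant divergence $2b$ if and only if
\begin{equation}\label{eq:stream}
\phi(u)=bu+\nabla^\perp\chi(u)\quad\text{almost everywhere,}
\end{equation}
for some Lipschitz function $\chi$ on $\Omega$, unique up to a constant.

\begin{definition}
An \emph{inscribed triangle} $T$ is a triple of distinct points $z^1,z^2,z^3$ of $\partial\Omega$, in counterclockwise order. The points may be collinear. We also write $T$ for their convex hull. With indices modulo $3$, define the vector
\[
P_\chi(T):=\frac12\sum_{k=1}^3\chi(z^k)\,(z^{k-1}-z^{k+1}).
\]
\end{definition}

If $|T|>0$ and $\ell$ is the affine function that agrees with $\chi$ at the three points, then $P_\chi(T)=|T|\,\nabla^\perp\ell$.

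\begin{theorem}\label{thm:main}
Let $\phi\in L^\infty(\Omega;\R^2)$. The evaluation $S_\phi$ is Paretian if and only if the following two conditions hold.
\begin{enumerate}
\item The divergence of $\phi$ is constant, so that $\phi$ has the form~\eqref{eq:stream}.
\item For every inscribed triangle $T$ and every $u\in T$,
\begin{equation}\label{eq:three}
P_\chi(T)+b\,|T|\,u\ \ge\ 0.
\end{equation}
\end{enumerate}
\end{theorem}

To interpret~\eqref{eq:three}, note that $bu+\nabla^\perp\ell$ has the same flux as $\phi$ through each side of $T$. It is the affine weighting scheme that interpolates $\phi$ on $T$, and the condition asks that it be nonnegative there. The proof shows that these interpolated weights are limits of marginal social values in allocations with four types of individuals. Once the divergence is constant, allocations with four types therefore suffice to test the Pareto principle.

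\subsection{Ranks in the unit square}\label{sec:square}

Let $\Omega=[0,1]^2$ and let $\phi$ satisfy~\eqref{eq:stream}. The weight on attribute $j$ has traces $\alpha_j$ on the side $u_j=0$ and $\beta_j$ on the side $u_j=1$. They are defined for almost every $t\in[0,1]$ by
\begin{align*}
\alpha_1(t)&:=\partial_2\chi(0,t),&\beta_1(t)&:=b+\partial_2\chi(1,t),\\
\alpha_2(t)&:=-\partial_1\chi(t,0),&\beta_2(t)&:=b-\partial_1\chi(t,1).
\end{align*}
For bounded $X$, integration by parts gives
\begin{equation}\label{eq:boundary}
\begin{split}
S_\phi(X)={}&\int_0^1\big[\beta_1(t)\psi_X(1,t)+\beta_2(t)\psi_X(t,1)\big]dt\\
&-\int_0^1\big[\alpha_1(t)\psi_X(0,t)+\alpha_2(t)\psi_X(t,0)\big]dt-2b\int_\Omega\psi_X.
\end{split}
\end{equation}
Write $b^\pm:=\max(\pm b,0)$.

\begin{proposition}\label{prop:square}
On the unit square, $S_\phi$ is Paretian if and only if $\dv\phi$ is a constant $2b$ and, for $j=1,2$ and up to null sets,
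\[
\alpha_j\text{ is nonincreasing},\qquad\alpha_j\ge b^-,\qquad
\beta_j\text{ is nondecreasing},\qquad\beta_j\ge b^+.
\]
\end{proposition}

The case $b=0$ is a comparison principle for transport potentials. Take for the traces two normalized indicator functions and two zero functions, and extend $\chi$ from the boundary in any Lipschitz way. If $X\le X'$ are bounded, then the average of $\psi_{X'}-\psi_X$ over any boundary segment with endpoint $(1,1)$ is at least its average over any boundary segment with endpoint $(0,0)$. In particular,
\[
\psi_X(1,1)-\psi_X(0,0)\ \le\ \psi_{X'}(1,1)-\psi_{X'}(0,0).
\]

\subsection{Measurement error}

Return to a general $\Omega$. Since $S_\phi$ depends only on distributions, the next result gives its Lipschitz constant in the $1$-Wasserstein distance.

\begin{proposition}\label{prop:lip}
Let $0\le L<\infty$. The inequality
\[
|S_\phi(X)-S_\phi(X')|\le L\,\E|X-X'|
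\]
holds for all allocations if and only if $\phi$ has the form~\eqref{eq:stream} and
\[
\big|\,P_\chi(T)+b|T|u\,\big|\le L\,|T|
\]
for every inscribed triangle $T$ and every $u\in T$. On the unit square, such an $L$ exists if and only if $S_\phi$ can be written with weights $(a_1+b_1u_1,\,a_2+b_2u_2)$, for constants $a_j,b_j$.
\end{proposition}

The shape of the set of ranks matters here. On a disk, the ratios $P_\chi(T)/|T|$ are bounded whenever $\chi$ is of class $C^2$ along the circle \citep{hartman}. The Lipschitz evaluations then form an infinite dimensional space, whereas on the square they form a space of dimension four.

\section{Paretian inequality comparisons}\label{sec:lorenz}

In this section $\Omega=[0,1]^2$. The generalized Lorenz map of $X$ is
\[
\Lmap_X(r):=\int_0^{r_1}\!\!\int_0^{r_2}Q_X(u)\,du_2\,du_1,
\]
with components $\Lmap_{X,1}$ and $\Lmap_{X,2}$. This is the unnormalized map of section~1.3 of FHPR. Their Lorenz order compares the maps $\Lmap_{\tilde X}$ pointwise, where $\tilde X:=(X_1/\mu_1,X_2/\mu_2)$ and $\mu:=\E X$. The evaluations they associate with this order are obtained by applying to $\tilde X$ the functionals
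\begin{equation}\label{eq:class}
S^m(X):=\int\Lmap_{X,1}\,dm_1+\int\Lmap_{X,2}\,dm_2,
\end{equation}
where $m_1,m_2$ are nonnegative measures on the square. We take these measures to be finite. Then $S^m=S_\phi$, with bounded weights $\phi_j(u)=m_j(\{r:r\ge u\})$.

\subsection{Line integrals of the Lorenz map}

\begin{definition}
An \emph{increasing path} is a map $\gamma:[0,2]\to[0,1]^2$ with nondecreasing components such that $\gamma_1(t)+\gamma_2(t)=t$. The line integral of the Lorenz map along $\gamma$ is
\[
I_\gamma(X):=\int_\gamma\Lmap_{X,1}\,dr_1+\Lmap_{X,2}\,dr_2.
\]
We call $\lambda_1(\gamma)$ the length of the part of $\gamma$ on the side $r_2=1$, and $\lambda_2(\gamma)$ the length of its part on the side $r_1=1$.
\end{definition}

Increasing paths run from $(0,0)$ to $(1,1)$ and form a compact metric space under the uniform distance. A \emph{mixing measure} is a finite nonnegative Borel measure $\pi$ on this space. Its total mass is denoted $\|\pi\|$.

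\begin{theorem}\label{thm:paths}
A functional $S$ is both Paretian and of the form~\eqref{eq:class} if and only if
\begin{equation}\label{eq:mixture}
S(X)=a\cdot\E X+\int I_\gamma(X)\,d\pi(\gamma)
\end{equation}
for a mixing measure $\pi$ and a vector $a$ such that
\begin{equation}\label{eq:threshold}
a_j\ \ge\ \max\Big\{0,\ \frac{\|\pi\|}2-\int\lambda_j\,d\pi\Big\},\qquad j=1,2.
\end{equation}
For each $\pi$, the functional~\eqref{eq:mixture} fails to be Paretian whenever~\eqref{eq:threshold} fails.
\end{theorem}

\begin{example}[Boundary paths]
The two paths along the boundary of the square give $\int_0^1\Lmap_{X,1}(t,1)\,dt$ and $\int_0^1\Lmap_{X,2}(1,t)\,dt$. For their sum, the thresholds are zero. This sum is $\int(\one-u)\cdot Q_X(u)\,du$, an evaluation of maximal correlation type.
\end{example}

\begin{example}[Diagonal path]\label{ex:diag}
The diagonal gives weight $1-\max(u_1,u_2)$ to both attributes. The evaluation
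\[
a\cdot\E X+\int_0^1\big[\Lmap_{X,1}(t,t)+\Lmap_{X,2}(t,t)\big]\,dt
\]
is Paretian if and only if $a_1\ge1/2$ and $a_2\ge1/2$.
\end{example}

\begin{example}[Lorenz ordinates]
Let $r\in(0,1]^2$, $r\neq\one$. There is no vector $a$ for which $\Lmap_{X,1}(r)+a\cdot\E X$ is Paretian. If $r_1<1$, the weights have nonconstant divergence. If $r_1=1$, the trace $\beta_1$ jumps downward at $r_2$. The same holds for the second component.
\end{example}

Every nonincreasing function from $[0,1]$ to $[0,1]$ is the trace $\alpha_1$ of some $I_\gamma$. By~\eqref{eq:boundary}, the line integrals therefore span a space of infinite dimension.

\subsection{Dominance}

Theorem~\ref{thm:paths} identifies the comparisons on which all Paretian planners of the form~\eqref{eq:class} agree. If $\E X=\E X'$, all of them weakly prefer $X$ to $X'$ if and only if
\[
I_\gamma(X)\ge I_\gamma(X')\quad\text{for every increasing path }\gamma.
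\]
This criterion is implied by Lorenz dominance, and it is strictly weaker. To see this, add to the potential $\one\cdot u+|u|^2$ a small smooth nonzero function with zero integral and compact support in the open square. The Lorenz map changes, so the two allocations cannot each Lorenz dominate the other. Yet by~\eqref{eq:boundary}, the means and all Paretian evaluations $S_\phi$ are unchanged. In particular, Paretian evaluations do not determine the distribution, in contrast with the case of a single attribute.

\subsection{Gini indices and welfare}

An inequality index is scale invariant, so it is not itself meant to be Paretian. The relevant question is whether it can be combined with the means into a Paretian welfare function, as the scalar Gini is in $\mu(1-G)$.

\begin{definition}
An index $G$, defined on allocations with positive means, \emph{admits a Paretian welfare function} if $X\mapsto F(\E X,G(X))$ is Paretian for some differentiable function $F$ on $(0,\infty)^2\times\R$ with negative derivative in its last argument.
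\end{definition}

\begin{proposition}\label{prop:gini}
Let $G(X)=1-S^m(\tilde X)$, with $S^m$ as in~\eqref{eq:class}. Then $G$ admits a Paretian welfare function if and only if
\[
G(X)=c-\int I_\gamma(\tilde X)\,d\pi(\gamma)
\]
for a constant $c$ and a mixing measure $\pi$. In that case, $\mu_1\mu_2\,(c+\|\pi\|-G)$ is Paretian. The bivariate Gini index of FHPR does not admit a Paretian welfare function, and neither do their bivariate S-Gini indices with parameters $\delta_1,\delta_2>1$.
\end{proposition}

For instance, example~\ref{ex:diag} leads to the index
\[
G^*(X):=1-\frac32\int_0^1\big[\Lmap_{\tilde X,1}(t,t)+\Lmap_{\tilde X,2}(t,t)\big]\,dt.
\]
It vanishes when all individuals have the same endowment, treats the attributes symmetrically, does not depend on units, and increases weakly with inequality in the Lorenz order. It requires the Lorenz map on the diagonal only. The associated Paretian welfare function is
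\[
\mu_1\mu_2\Big(1-\frac25\,G^*(X)\Big).
\]

\section*{Concluding remarks}

With one attribute, the Pareto principle restricts only the sign of rank weights. With two, it imposes a differential equation and a boundary inequality, whose solutions within the class of FHPR are generated by the means and by line integrals of the Lorenz map. The characterization assumes two attributes, bounded weights and uniformly distributed ranks. Planarity is essential to our proof of sufficiency, and uniformity is used in both directions. We have not determined the Paretian weights for nonuniform planar reference distributions, such as the Gaussian.

\appendix

\section{Additional details and results}

\subsection{Preliminaries}

Since $S_\phi(X+c)=S_\phi(X)+c\cdot\int\phi$ for constant $c$, we may test the Pareto principle on bounded random vectors of any sign. Also, $S_\phi(tX)=tS_\phi(X)$ for $t\ge0$.

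The functional $S_\phi$ is continuous on $L^1$. Indeed, if $X_n\to X$ in $L^1$, any weak limit point of the laws of $(U,Q_{X_n}(U))$ has cyclically monotone support. By \citet{mccann}, it is the law of $(U,Q_X(U))$. Hence $Q_{X_n}\to Q_X$ in measure, and then in $L^1$ by uniform integrability.

\subsection{Constant divergence}

Put $\Lambda(f):=\int_\Omega\phi\cdot\nabla f$. Fix a unit vector $\nu$ with strictly positive components. Let $(s,t)$ be the coordinates in a positively oriented orthonormal basis $(\tau,\nu)$.

\begin{lemma}\label{lem:local}
Suppose $S_\phi$ is Paretian. Let $f,k$ be smooth with compact support in the interior of $\Omega$. Let $\psi$ be convex and Lipschitz on $\Omega$, and smooth near the support of $k$. If
\[
|\nabla f+D^2\psi\,\nabla^\perp k|\le\rho(t)
\]
for a smooth function $\rho$ of $t$ alone, then $|\Lambda(f)|\le C\int_\Omega\rho$, where $C=\|\phi\|_\infty/\min(\nu_1,\nu_2)$.
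\end{lemma}

\begin{proof}
Let $g$ be a function of $t$ with $g'=\rho/\min(\nu_1,\nu_2)$, so that $\nabla g\ge\rho\one$. Fix a sign and put $p=g\pm f$ and $w=\pm\nabla^\perp k$. Then $\nabla p+D^2\psi\,w\ge0$. The flow $\Phi_\theta$ of $w$ preserves area and is the identity outside the support of $k$. For $\delta>0$, put $\psi_\delta=\psi+\delta|u|^2/2$ and
\[
X_\theta:=\nabla(\psi_\delta+\theta p)(\Phi_\theta(U))+\theta\delta(1+\|w\|_\infty)\one.
\]
Uniformly in $U$,
\[
X_\theta-X_0=\theta\big[\nabla p+D^2\psi\,w+\delta w+\delta(1+\|w\|_\infty)\one\big](U)+O(\theta^2).
\]
The bracket is at least $\delta\one$, so $X_\theta\ge X_0$ for small $\theta>0$. For small $\theta$, the function $\psi_\delta+\theta p$ is also convex. Since $\Phi_\theta(U)$ is uniform,
\[
0\le\frac{S_\phi(X_\theta)-S_\phi(X_0)}\theta=\Lambda(p)+\delta(1+\|w\|_\infty)\int\phi\cdot\one.
\]
Let $\delta\to0$. Using both signs, $|\Lambda(f)|\le\Lambda(g)\le C\int_\Omega\rho$.
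\end{proof}

\begin{lemma}\label{lem:div}
If $S_\phi$ is Paretian, then $\dv\phi$ is constant.
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} Fix $a\in(0,1)$ and $\kappa\in C_c^\infty(-a,a)$. Put $q(s)=a^2-s^2$. For $0<\epsilon<1$, define on the strip $|s|<a$
\[
R=\sqrt{t^2+\epsilon^2q^2},\qquad
\psi=\max_{p\in\R}\{pt-\epsilon q\cosh p\},\qquad
f=-\frac{\kappa'q}R,\qquad k=\frac{\kappa qt}{R^2},
\]
where $q$ and $\kappa$ are evaluated at $s$. The function $\psi$ is convex because $q$ is concave. Its partial derivatives are $\psi_s=-q'R/q$ and $\psi_t=\operatorname{arsinh}(t/(\epsilon q))$. With $v:=\nu-(q't/q)\tau$, differentiation gives
\[
D^2\psi=\frac1R\,vv^\top-\frac{q''R}q\,\tau\tau^\top.
\]
Both $q/R$ and $qt/R^2$ are functions of $t/q$, whose gradient is $v/q$. Therefore
\begin{gather*}
\nabla f=-\frac{\kappa''q}R\,\tau+\frac{\kappa'qt}{R^3}\,v,\\
v\cdot\nabla^\perp k=-\frac{\kappa'qt}{R^2},\qquad
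\tau\cdot\nabla^\perp k=\kappa q\,\frac{2\epsilon^2q^2-R^2}{R^4}.
\end{gather*}
The terms in $v$ cancel, and we obtain
\begin{equation}\label{eq:identity}
\nabla f+D^2\psi\,\nabla^\perp k=\Big(\frac{\kappa q''-\kappa''q}R-\frac{2\epsilon^2\kappa q^2q''}{R^3}\Big)\tau.
\end{equation}

\emph{Step 2: localization.} Multiply $f$ and $k$ by a fixed smooth function of $t$ with values in $[0,1]$, supported in $(-a,a)$ and equal to $1$ near $0$. Call the products $f_\epsilon$ and $k_\epsilon$. The new terms this creates in~\eqref{eq:identity} are supported away from $t=0$, so they are bounded uniformly in $\epsilon$. Take a compact rectangle in the strip that contains the supports in its interior, and replace $\psi$ by the supremum of its tangent planes at points of the rectangle. This leaves $\psi$ unchanged there and makes it convex and Lipschitz on $\R^2$.

Let $\eta=\|\kappa q''-\kappa''q\|_\infty$, and let $q_0>0$ be the minimum of $q$ on the support of $\kappa$. Then $|\nabla f_\epsilon+D^2\psi\,\nabla^\perp k_\epsilon|$ is at most
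\[
\rho(t):=\frac\eta{(t^2+\epsilon^2q_0^2)^{1/2}}+\frac{C_\kappa\epsilon^2}{(t^2+\epsilon^2q_0^2)^{3/2}}+C_\kappa,
\]
with $C_\kappa$ independent of $\epsilon$. Over a fixed bounded interval centered at $0$, the integral of $\rho$ is $2\eta\log(1/\epsilon)+O(1)$.

Let $\zeta$ be smooth with compact support in the interior of $\Omega$. If $a$ is small, lemma~\ref{lem:local} applies to the translate of this construction by any $z$ in the support of $\zeta$. It gives, uniformly in $z$,
\[
|\Lambda(f_\epsilon(\cdot-z))|\le2C'\eta\log(1/\epsilon)+O(1),
\]
where $C'$ depends only on $\Omega$, $\phi$ and $\nu$. As $\epsilon\to0$, the functions $f_\epsilon/(2\log(1/\epsilon))$ converge weakly as measures to $-\kappa'(s)q(s)\,ds\otimes\delta_0(dt)$. Their convolutions with $\zeta$ thus converge in $C^1$. Integrating the last bound against $|\zeta(z)|$, we get
\begin{equation}\label{eq:limit}
\Big|\Lambda\Big(\int_{-a}^a\kappa'(s)q(s)\,\zeta(\cdot-s\tau)\,ds\Big)\Big|\le C'\|\zeta\|_{L^1}\,\eta.
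\end{equation}

\emph{Step 3: choice of $\kappa$.} Let $\Theta$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Take $\kappa=q\,\Theta(N^{-1}\log q)$. Then
\[
\kappa''q-\kappa q''=\Big(\frac{qq'\,\Theta'}N\Big)'=\frac{(qq')'\,\Theta'}N+\frac{(q')^2\,\Theta''}{N^2},
\]
with $\Theta'$ and $\Theta''$ evaluated at $N^{-1}\log q$. As $N\to\infty$, we have $\eta\to0$, and $\kappa'q\to qq'$ boundedly on $(-a,a)$. Passing to the limit in~\eqref{eq:limit} and integrating by parts in $s$,
\[
\Lambda\Big(\int_{-a}^aq(s)^2\,\partial_\tau\zeta(\cdot-s\tau)\,ds\Big)=0.
\]
Divide by $\int_{-a}^aq^2$ and let $a\to0$. This gives $\Lambda(\partial_\tau\zeta)=0$ for all $\zeta$, that is, $\partial_\tau\dv\phi=0$. Two different choices of $\nu$ give two linearly independent directions $\tau$, and the result follows.
\end{proof}

\subsection{Marginal social values}

In this subsection and the next, $\phi$ has the form~\eqref{eq:stream}. Let $X$ take distinct values $x^1,\dots,x^n$ with probabilities $w_1,\dots,w_n>0$. Its potential is $\psi=\max_i\psi_i$, where $\psi_i(u)=x^i\cdot u-h^i$ and the convex cell $W_i=\{u\in\Omega:\psi(u)=\psi_i(u)\}$ has area $w_i$ \citep{AHA}.

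Each line $\{\psi_i=\psi_j\}$ separates two cells, so it meets the interior of $\Omega$. No three of the $\psi_i$ agree on a line, for one of them would then be a convex combination of the other two and would have a cell of area zero.

An \emph{edge} is a segment $E=W_i\cap W_j$ of positive length, and a \emph{vertex} is an endpoint of an edge. Put $c_E:=|x^i-x^j|/|E|$. Let $\Gamma$ be the union of $\partial\Omega$ and the edges. Call a continuous function $H$ on $\Gamma$ \emph{harmonic} if it is affine on each edge and
\begin{equation}\label{eq:harmonic}
\sum_{E=[v,v']}c_E\,\big(H(v')-H(v)\big)=0
\end{equation}
at each vertex $v$ in the interior of $\Omega$.

Affine functions are harmonic. Indeed, if $W_j$ follows $W_i$ counterclockwise around $v$, across the edge $E=[v,v']$, then $c_E(v'-v)$ is the vector $x^j-x^i$ turned clockwise through a right angle. These vectors sum to zero around $v$.

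A harmonic function attains its maximum on $\partial\Omega$. To see this, take an extreme point of the convex hull of its maximizers. If that point were interior to $\Omega$, the function would be constant on the edges that contain it, and the point would not be extreme. Since~\eqref{eq:harmonic} is a finite linear system, every continuous function on $\partial\Omega$ then has a unique harmonic extension. Moreover, each $y\in\Gamma$ has a finitely supported probability measure $\omega_y$ on $\partial\Omega$ such that $H(y)=\int H\,d\omega_y$ for all harmonic $H$. In particular, the barycenter of $\omega_y$ is $y$.

Let $\hat\chi$ be the harmonic extension of $\chi|_{\partial\Omega}$. All contour integrals are counterclockwise.

\begin{lemma}\label{lem:derivative}
For fixed probabilities, $S_\phi(X)$ is a $C^1$ function of the distinct points $x^1,\dots,x^n$. Its gradient with respect to $x^i$ is $w_iJ_i$, where
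\begin{equation}\label{eq:J}
w_iJ_i:=b\int_{W_i}u\,du+\oint_{\partial W_i}u\,d\hat\chi.
\end{equation}
\end{lemma}

\begin{proof}
The lines that cut out a cell are distinct and meet the interior of $\Omega$. Hence the areas of the cells are $C^1$ in $(x,h)$, with
\[
\frac d{d\theta}|W_i|=\sum_{E=W_i\cap W_j}\frac1{|x^i-x^j|}\int_E(\dot\psi_i-\dot\psi_j),
\]
where a dot is the derivative along a curve of parameters indexed by $\theta$. This is the standard formula of semi-discrete transport; see \citet{KMT} and \citet{GKL}. The Jacobian in $h$ is minus a weighted Laplacian of the adjacency graph of the cells, which is connected. By the implicit function theorem, the solution $h$ with $h^1=0$ is $C^1$ in $x$.

By Green's formula,
\[
S_\phi(X)=b\Big(\int_\Omega\psi+\sum_iw_ih^i\Big)+\oint_{\partial\Omega}\psi\,d\chi.
\]
This is $C^1$ in $x$, because $\chi$ is Lipschitz and only finitely many boundary points belong to two cells. Since $\dot\psi_i=\dot x^i\cdot u-\dot h^i$, the first term has derivative $b\sum_i\dot x^i\cdot\int_{W_i}u\,du$. The second has derivative $\oint_{\partial\Omega}\dot\psi\,d\chi$.

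For an oriented edge $E$ with $W_i$ on its left and $W_j$ on its right, put
\[
\sigma(E):=\frac1{|x^i-x^j|}\int_E(\dot\psi_i-\dot\psi_j),
\]
where the integral is with respect to length. Put $\sigma=0$ on boundary arcs. Then $\sigma$ changes sign with the orientation. Its sum around each cell is zero, because areas are fixed. The cells are the bounded faces of the plane graph $\Gamma$, so there is a function $k$ on the vertices, equal to zero on $\partial\Omega$, with $\sigma([v,v'])=k(v')-k(v)$. As $\hat\chi$ is affine on each edge,
\[
\sum_i\oint_{\partial W_i}\dot\psi_i\,d\hat\chi-\oint_{\partial\Omega}\dot\psi\,d\chi
=\sum_{E=[v,v']}c_E\big(k(v')-k(v)\big)\big(\hat\chi(v')-\hat\chi(v)\big).
\]
The right-hand side vanishes: the coefficient of $k(v)$ is zero at interior vertices by~\eqref{eq:harmonic}, and $k=0$ at the others. Finally, $\oint_{\partial W_i}\dot\psi_i\,d\hat\chi=\dot x^i\cdot\oint_{\partial W_i}u\,d\hat\chi$.
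\end{proof}

\subsection{The three-point inequality}

\begin{lemma}\label{lem:three}
Let $e$ be a unit vector. The following are equivalent.
\begin{enumerate}
\item[(a)] $e\cdot J_i\ge0$ for every $X$ with finitely many values and every $i$.
\item[(b)] $e\cdot(P_\chi(T)+b|T|u)\ge0$ for every inscribed triangle $T$ and every $u\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof that (a) implies (b)]
Let $|T|>0$, let $y$ be interior to $T$, and let $\ell$ be the affine function that agrees with $\chi$ at $z^1,z^2,z^3$. For $i=1,2,3$, let $\psi_i$ be the affine function equal to $0$ at $y$ and to $1$ on the $i$-th side of $T$. Consider the potential $\max(\delta,\psi_1,\psi_2,\psi_3)$, with $0<\delta<1$. Its central cell is $W_0=y+\delta(T-y)$. Its edges are the sides of $W_0$ and the three segments that join the corners of $W_0$ to those of $T$. The only vertices on $\partial\Omega$ are $z^1,z^2,z^3$, so $\hat\chi=\ell$ on all edges. By~\eqref{eq:J}, as $\delta\to0$,
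\[
J_0\longrightarrow by+\nabla^\perp\ell=by+P_\chi(T)/|T|.
\]
This proves (b) when $|T|>0$.

Three collinear boundary points lie on a segment contained in $\partial\Omega$. Let $\tau$ be its counterclockwise unit tangent. For points with arclength parameters $t_1<t_2<t_3$,
\[
2P_\chi(T)=\big[(t_3-t_2)\chi(z^1)-(t_3-t_1)\chi(z^2)+(t_2-t_1)\chi(z^3)\big]\tau.
\]
So (b) for such triples says that $(e\cdot\tau)\chi$ is convex on the segment. Apply the construction above to a triangle of positive area with a side $[z,z']$ in the segment. For the cell $W_i$ along that side,
\[
w_iJ_i=\int_{W_i}(bu+\nabla^\perp\ell)\,du+\tau\int_{[z,z']}(\ell-\chi).
\]
As $y$ approaches that side, $|W_i|\to0$. Hence $(e\cdot\tau)\int_{[z,z']}(\ell-\chi)\ge0$. Thus the continuous function $(e\cdot\tau)\chi$ lies on average below each of its chords. It is then convex, for otherwise it would lie strictly above some chord between the two ends of that chord.
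\end{proof}

\begin{proof}[Proof that (b) implies (a)]
Rotate coordinates so that $e=(1,0)$, and fix a cell $W=W_i$. If the vertical line $V_s=\{u_1=s\}$ meets the interior of $W$, let $A'$ and $B'$ be the lower and upper ends of $V_s\cap W$. Put $F_s:=\hat\chi+bs\,u_2$. Integration by parts in~\eqref{eq:J} gives
\[
w_i\,e\cdot J_i=\int\big[F_s(B')-F_s(A')\big]\,ds.
\]
It is enough to show that the integrand is nonnegative. Suppose instead that $F_s(A')>F_s(B')$ for some $s$.

Pick $C'\in\partial W\setminus V_s$. There are $\eta>0$ and constants $c_0,c_1$ such that the harmonic function
\[
F:=F_s+\eta u_2+c_0+c_1(u_1-s)
\]
vanishes at $A'$, $B'$ and $C'$. For an inscribed triangle $T$, let $D(z^1,z^2,z^3)$ be the signed area of the triangle with corners $(z^k_1,F(z^k))$. It equals $e\cdot P_\chi(T)+(bs+\eta)|T|$. By (b),
\begin{equation}\label{eq:area}
D(z^1,z^2,z^3)\ge\eta\,|T|\quad\text{whenever }T\text{ meets }V_s.
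\end{equation}
Let $A$ and $B$ be the lower and upper ends of $V_s\cap\Omega$. They divide $\partial\Omega$ into a left and a right open arc.

\emph{Step 1: $F(A)<0<F(B)$.} Let $z$ be on the left arc and $z'$ on the right arc. The inequality $D(A,z',B)>0$ gives $F(A)<F(B)$. The inequality $D(z,A,z')\ge0$ gives
\[
\frac{F(z)-F(A)}{z_1-s}\le\frac{F(z')-F(A)}{z'_1-s}.
\]
Choose $\lambda$ between the supremum of the left-hand side and the infimum of the right-hand side. The harmonic function $H:=F-F(A)-\lambda(u_1-s)$ is nonnegative on $\partial\Omega$, hence on $\Gamma$. It vanishes at $A$ and is positive at $B$. Three boundary zeros of $H$ have $D=0$. By~\eqref{eq:area}, all its boundary zeros therefore lie on one line through $A$.

Suppose $H(B')=0$. Then $\omega_{B'}$ is carried by those zeros, so that line contains the barycenter $B'$. As $B'\neq A$, the line is $V_s$. But $A$ is the only boundary zero on $V_s$, which forces $B'=A$, a contradiction. Thus $-F(A)=H(B')>0$. The symmetric argument at $B$, using $A'$, gives $F(B)>0$.

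\emph{Step 2: $F$ has exactly one zero on each arc.} There is at least one by step~1. Let $z,z'$ be distinct points of the same arc, in counterclockwise order. The signed area of the triangle with corners $(s,y)$, $(z_1,F(z))$, $(z'_1,F(z'))$ is affine in $y$. At $y=F(A)$ it equals $D(A,z,z')$, and at $y=F(B)$ it equals $D(B,z,z')$. By~\eqref{eq:area}, both values are nonnegative. One of them is positive, since $A,B,z,z'$ are not collinear. By step~1, the area is then positive at $y=0$. Hence $F$ cannot vanish at both $z$ and $z'$.

It follows that $\partial\Omega$ consists of an arc where $F>0$, an arc where $F<0$, and their two common endpoints.

\emph{Step 3: planarity.} This step adapts Tutte's argument. Regard $\Gamma$ as a finite plane graph, with the boundary arcs among its edges. Add as vertices the points $A,B,A',B',C'$, the two boundary zeros of $F$, and every point at which $F$ changes sign inside an edge. Each piece of an edge $W_j\cap W_l$ gets the coefficient $|x^j-x^l|$ divided by its length, so that~\eqref{eq:harmonic} still holds. Thus each interior vertex is a convex combination of its neighbors with positive coefficients, and the same combination gives the value of $F$.

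Let $N_+$ and $N_-$ be the sets of vertices where $F>0$ and $F<0$. Every component of the subgraph induced by $N_+$ contains a boundary vertex. Otherwise, among the maximizers of $F$ in that component, an extreme point of their convex hull would be a convex combination of other maximizers. By step~2, the boundary vertices of $N_+$ are connected to each other along $\partial\Omega$. So $N_+$ is connected, and likewise $N_-$.

Call a vertex where $F=0$ \emph{active} if it has a neighbor where $F\ne0$, and \emph{inactive} otherwise. The two boundary zeros are active. Every active vertex has neighbors in both $N_+$ and $N_-$, by~\eqref{eq:harmonic} in the interior and by step~2 on the boundary.

Add a vertex $O$ in the interior of $W$ and join it by segments to $A',B',C'$. The graph remains plane. Let $M$ be the component of $O$ in the subgraph induced by $O$ and the inactive vertices. Let $Z$ be the set of vertices other than $O$ that belong to $M$ or are adjacent to $M$. Then $F=0$ on $Z$. Since $Z$ contains the noncollinear points $A',B',C'$, its convex hull has at least three extreme points. An inactive vertex of $Z$ belongs to $M$ and is interior, so it is a convex combination of its neighbors in $\Gamma$, which all lie in $Z$. The extreme points are therefore active.

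We have found three distinct active vertices, each adjacent to all three of the disjoint connected sets $M$, $N_+$ and $N_-$. Contracting these sets exhibits $K_{3,3}$ as a minor of a plane graph, which is impossible.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of theorem~\ref{thm:main}]
If $S_\phi$ is Paretian, condition~(1) follows from lemma~\ref{lem:div}. Lemma~\ref{lem:derivative} then gives $J_i\ge0$, and condition~(2) follows from lemma~\ref{lem:three}, applied to the two coordinate directions.

Conversely, under (1) and (2), lemma~\ref{lem:three} gives $J_i\ge0$ for all finitely valued allocations. Let $X\le X'$ take values $x^i\le y^i$ on the sets of a common finite partition, with probabilities $w_i>0$. If the points $(1-\theta)x^i+\theta y^i$ are distinct for each $\theta\in[0,1]$, then
\begin{equation}\label{eq:integrate}
S_\phi(X')-S_\phi(X)=\int_0^1\sum_iw_i\,J_i(\theta)\cdot(y^i-x^i)\,d\theta,
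\end{equation}
which is nonnegative. Distinctness can be achieved by adding the same arbitrarily small vector $\delta^i$ to $x^i$ and $y^i$, since each difference $\delta^i-\delta^j$ only has to avoid a segment. By continuity, $S_\phi(X)\le S_\phi(X')$ for all finitely valued $X\le X'$. For general allocations, truncate both and round them down to a common grid. This preserves their order, and continuity in $L^1$ completes the proof.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:square}]
We claim that the first component of~\eqref{eq:three} holds for all $T$ and $u\in T$ if and only if $\chi(\cdot,0)$ is convex, $\chi(\cdot,1)$ is concave, and $\partial_2\chi\ge b^-$ along both vertical sides.

Collinear triples on the horizontal sides give the first two conditions. Next, take two points on one vertical side and a third on the opposite side. The first component of $P_\chi(T)/|T|$ is the difference quotient of $\chi$ between the first two points, and $u_1$ ranges over $[0,1]$ as $u$ ranges over $T$. This gives the third condition.

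Conversely, assume the three conditions and fix $s\in[0,1]$. The map $z\mapsto(z_1,\chi(z)+bsz_2)$ sends the bottom side to the graph of a convex function and the top side to the graph of a concave function. It is nondecreasing along each vertical side, so the second graph lies above the first. Hence it runs counterclockwise around a convex set, possibly degenerate. The image of any counterclockwise triple has nonnegative signed area, and this area is the first component of $P_\chi(T)$ plus $bs|T|$. The claim follows.

In terms of traces, the three conditions say that $\alpha_2$ is nonincreasing, $\beta_2$ is nondecreasing, $\alpha_1\ge b^-$ and $\beta_1\ge b+b^-=b^+$. Exchanging the attributes gives the conditions for the second component. Now apply theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:lip}]
If the Lipschitz inequality holds, then $S_{\phi+L\one}$ is Paretian, so $\dv\phi$ is constant. Given constant divergence, lemma~\ref{lem:derivative}, formula~\eqref{eq:integrate} and the approximation that follows it show that the Lipschitz inequality is equivalent to $|J_i|\le L$ for all finitely valued $X$ and all $i$. This means that $e\cdot(J_i+Le)\ge0$ for every unit vector $e$. Replacing $\phi$ by $\phi+Le$ adds $Le$ to $J_i$ and $L|T|e$ to $P_\chi(T)$. Lemma~\ref{lem:three}, applied to $\phi+Le$ for each $e$, gives the first statement.

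On the square, the $J_i$ are uniformly bounded if and only if both $C\one+\phi$ and $C\one-\phi$ are Paretian weights for some $C$. By proposition~\ref{prop:square}, this holds exactly when the four traces are constant. The weights $\alpha_j+(\beta_j-\alpha_j)u_j$ then have the same traces as $\phi$. They have the same total flux, hence the same divergence. By~\eqref{eq:boundary} and continuity, they define the same evaluation.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:paths}]
Let $D_\gamma$ be the part of the square below and to the right of the path $\gamma$. For a mixing measure $\pi$, put $c=\|\pi\|$ and $A(u)=\pi(\{\gamma:u\in D_\gamma\})$. By Fubini's theorem, the functional~\eqref{eq:mixture} has weights
\begin{equation}\label{eq:pathweights}
\phi_1(u)=a_1+\int_{u_1}^1A(r,u_2)\,dr,\qquad
\phi_2(u)=a_2+\int_{u_2}^1\big(c-A(u_1,r)\big)\,dr.
\end{equation}
Their divergence is $-c$, so $b=-c/2$. The traces $\beta_j$ are the constants $a_j$. Since $A$ is nondecreasing in $u_1$ and nonincreasing in $u_2$, the traces
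\[
\alpha_1(t)=a_1+\int_0^1A(r,t)\,dr,\qquad
\alpha_2(t)=a_2+\int_0^1\big(c-A(t,r)\big)\,dr
\]
are nonincreasing. As $t\uparrow1$, the length of the horizontal section of $D_\gamma$ at height $t$ decreases to $\lambda_1(\gamma)$. So $\alpha_1$ has essential infimum $a_1+\int\lambda_1\,d\pi$, and similarly for $\alpha_2$. By proposition~\ref{prop:square}, the functional~\eqref{eq:mixture} is Paretian if and only if~\eqref{eq:threshold} holds. In that case $a\ge0$, and since $\E X=\Lmap_X(1,1)$, the functional has the form~\eqref{eq:class}.

It remains to show that a Paretian $S^m$ has the form~\eqref{eq:mixture}. Its weights are $\phi_j(u)=m_j(\{r\ge u\})$. On the open square, $-\partial_1\phi_1$ and $-\partial_2\phi_2$ are nonnegative measures. By theorem~\ref{thm:main}, their sum is $c$ times Lebesgue measure, for some $c\ge0$. They thus have densities $A$ and $c-A$, with $0\le A\le c$. Since $\partial_1\partial_2\phi_j=m_j$ on the open square,
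\[
\partial_2A=-m_1\le0,\qquad\partial_1A=m_2\ge0.
\]
Hence $A$ has a version that is nondecreasing in $u_1$ and nonincreasing in $u_2$. For $0<\theta<c$, the set $\{A>\theta\}$ coincides up to a null set with $D_{\gamma_\theta}$, for an increasing path $\gamma_\theta$. These sets are nested, so each coordinate of $\gamma_\theta(t)$ is monotone in $\theta$, and $\theta\mapsto\gamma_\theta$ is measurable. Let $\pi$ be the image of Lebesgue measure on $(0,c)$ under this map. Then $A(u)=\pi(\{\gamma:u\in D_\gamma\})$ almost everywhere.

Finally, $\phi_1(u)=\beta_1(u_2)+\int_{u_1}^1A(r,u_2)\,dr$ almost everywhere, with $\beta_1(t)=m_1(\{1\}\times[t,1])$. This trace is nonincreasing. It is also nondecreasing up to a null set, by proposition~\ref{prop:square}, so it equals a constant $a_1$ almost everywhere. The same holds for $\phi_2$. The weights are therefore those of~\eqref{eq:pathweights}.
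\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:gini}]
Let $\phi$ be the weights of $S^m$, and suppose that $W(X)=F(\E X,G(X))$ is Paretian. Let $(p,-\theta)$ be the gradient of $F$ at $(\one,G(\one))$, so that $\theta>0$. For bounded $X$ and small $t>0$, the normalized version of $\one+tX$ is $\one+tD_t(X-\E X)$, where $D_t$ is diagonal with entries $1/(1+t\E X_j)$. By homogeneity and continuity of $S_\phi$,
\[
W(\one+tX)=W(\one)+t\big[p\cdot\E X+\theta\,S_\phi(X-\E X)\big]+o(t).
\]
The bracket is therefore Paretian on bounded allocations, and on all allocations by continuity. It equals $\theta S_{\phi+a}(X)$ for a constant vector $a$. Increasing $a$ preserves the Pareto principle, so we may assume $a\ge0$. Then $S_{\phi+a}$ has the form~\eqref{eq:class}. Theorem~\ref{thm:paths} and the identity $\E\tilde X=\one$ give the stated form of $G$.

Conversely, suppose $G$ has that form. By theorem~\ref{thm:paths}, the functional
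\[
S(X)=\frac{\|\pi\|}2\,\one\cdot\E X+\int I_\gamma(X)\,d\pi(\gamma)
\]
is Paretian. By homogeneity,
\[
\mu_1\mu_2\,\big(c+\|\pi\|-G(X)\big)=\mu_1\mu_2\,S(\tilde X)=S\big((\mu_2X_1,\ \mu_1X_2)\big).
\]
The allocation $(\mu_2X_1,\mu_1X_2)$ increases with $X$, so this functional is Paretian.

The first paragraph also shows that $\dv\phi$ is constant whenever $G$ admits a Paretian welfare function. Put $v=\one-u$. Up to positive factors, the S-Gini index of FHPR has weights $\phi_1=v_1^{\delta_1-1}v_2$ and $\phi_2=v_1v_2^{\delta_2-1}$, and their Gini index is the case $\delta_1=\delta_2=2$. Then $-\dv\phi$ is a combination of $v_1^{\delta_1-2}v_2$ and $v_1v_2^{\delta_2-2}$ with positive coefficients, which is not constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aurenhammer et~al.(1998)]{AHA}
F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20:61--76, 1998.

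\bibitem[Brenier(1991)]{brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44:375--417, 1991.

\bibitem[Chernozhukov et~al.(2017)]{CGHH}
V.~Chernozhukov, A.~Galichon, M.~Hallin and M.~Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45:223--256, 2017.

\bibitem[de~Gournay et~al.(2019)]{GKL}
F.~de~Gournay, J.~Kahn and L.~Lebrat. Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. \emph{Numerische Mathematik}, 141:429--453, 2019.

\bibitem[Ekeland et~al.(2012)]{EGH}
I.~Ekeland, A.~Galichon and M.~Henry. Comonotonic measures of multivariate risks. \emph{Mathematical Finance}, 22:109--132, 2012.

\bibitem[Fan et~al.(2022)]{FHPR}
Y.~Fan, M.~Henry, B.~Pass and J.~A. Rivero. Lorenz map, inequality ordering and curves based on multidimensional rearrangements. arXiv:2203.09000, first version 2022.

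\bibitem[Floater(2003)]{floater}
M.~S. Floater. One-to-one piecewise linear mappings over triangulations. \emph{Mathematics of Computation}, 72:685--696, 2003.

\bibitem[Galichon and Henry(2012)]{GH}
A.~Galichon and M.~Henry. Dual theory of choice with multivariate risks. \emph{Journal of Economic Theory}, 147:1501--1516, 2012.

\bibitem[Hartman(1966)]{hartman}
P.~Hartman. On the bounded slope condition. \emph{Pacific Journal of Mathematics}, 18:495--511, 1966.

\bibitem[Kitagawa et~al.(2019)]{KMT}
J.~Kitagawa, Q.~M\'erigot and B.~Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. \emph{Journal of the European Mathematical Society}, 21:2603--2651, 2019.

\bibitem[Letrouit and Manole(2026)]{LM}
C.~Letrouit and T.~Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659, 2026.

\bibitem[Maxwell(1864)]{maxwell}
J.~C. Maxwell. On reciprocal figures and diagrams of forces. \emph{Philosophical Magazine}, 27:250--261, 1864.

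\bibitem[McCann(1995)]{mccann}
R.~J. McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80:309--323, 1995.

\bibitem[OpenAI(2026)]{openai}
OpenAI. Sharp one-third stability of Brenier maps. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[R\"uschendorf(2006)]{ruschendorf}
L.~R\"uschendorf. Law invariant convex risk measures for portfolio vectors. \emph{Statistics \& Decisions}, 24:97--108, 2006.

\bibitem[Sen(1976)]{sen}
A.~Sen. Real national income. \emph{Review of Economic Studies}, 43:19--39, 1976.

\bibitem[Shorrocks(1983)]{shorrocks}
A.~F. Shorrocks. Ranking income distributions. \emph{Economica}, 50:3--17, 1983.

\bibitem[Strassen(1965)]{strassen}
V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem[Tutte(1963)]{tutte}
W.~T. Tutte. How to draw a graph. \emph{Proceedings of the London Mathematical Society}, 13:743--767, 1963.

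\bibitem[Weymark(1981)]{weymark}
J.~A. Weymark. Generalized Gini inequality indices. \emph{Mathematical Social Sciences}, 1:409--430, 1981.

\bibitem[Yaari(1987)]{yaari}
M.~E. Yaari. The dual theory of choice under risk. \emph{Econometrica}, 55:95--115, 1987.

\end{thebibliography}

\end{document}
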